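# A Short Proof that 0,1 Relaxations with an Infeasible Set of Tree Width 2 Have Chvátal Rank at Most 4

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $P$ be a polytope in the unit hypercube. Cornuéjols and Lee proved that $P$ has Chvátal rank at most 4 if the 0,1 vectors outside $P$ induce a subgraph of the hypercube of tree width at most 2. We derive this theorem from two short lemmas. One bounds the rank of an inequality with nonnegative integer coefficients in terms of its right-hand side and its number of zero coefficients. The other shows that, under the tree width hypothesis and after complementing variables, each nontrivial valid inequality follows from an average of valid inequalities with coefficients 0, 1, 2 and right-hand side 2. The proof uses no graph decomposition, no analysis of facets and no earlier bound on the Chvátal rank. It also gives the known bound of 3 when the subgraph has no 4-cycle.

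## 1 Introduction

Consider a polytope $P$ inside $H_n := [0,1]^n$, where $n\ge 1$. Write $S := P\cap\{0,1\}^n$ for its feasible 0,1 vectors and $\bar S := \{0,1\}^n\setminus S$ for the infeasible ones. The *Chvátal closure* [3] of a nonempty compact convex set $K$ is

$$K' := \Big\{x\in\mathbb R^n :\ cx\ge \big\lceil \min_{y\in K} cy\big\rceil \text{ for all } c\in\mathbb Z^n\Big\},$$

and $\emptyset':=\emptyset$. Put $P^{(0)}:=P$ and $P^{(k)}:=(P^{(k-1)})'$. The *Chvátal rank* of $P$ is the first $k$ at which this sequence reaches $\operatorname{conv}(S)$. Eisenbrand and Schulz [8] bounded the rank by $O(n^2\log n)$, and a recent preprint of Del Pia [6] gives a quadratic upper bound. Examples of Rothvoss and Sanità [10] need $\Omega(n^2)$ rounds.

Far fewer rounds suffice when $\bar S$ has a simple structure. Let $G(\bar S)$ be the graph on $\bar S$ in which two vectors are adjacent if they differ in exactly one coordinate. The main theorem of Cornuéjols and Lee [5, Theorem 29] says that the rank of $P$ is at most 4 when $G(\bar S)$ has tree width 2. Their proof describes the first four closures of a canonical relaxation, decomposes $\operatorname{conv}(S)$ along vertex cutsets of size one and two, and proceeds by induction on $|\bar S|$.

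The closest earlier work, and the simplest previous proof that we know, is due to Benchetrit, Fiorini, Huynh and Weltge [2]. They classify the inequalities needed to describe $\operatorname{conv}(S)$ when $S$ meets every 3-dimensional face of $H_n$ [2, Theorem 12]. To do so, they choose a system of equations determining the coefficients of a facet, encode it in a signed graph, and study the components of that graph. A case analysis leaves five families, three of which cannot occur for tree width 2. They then apply a general rank bound in terms of two parameters, the notch and the gap [2, Theorem 1]. That bound relies in turn on a rank bound for polytopes without integer points and on the fact that the closure commutes with taking faces.

In this paper, we replace the classification by one explicit rounding formula, which applies to any valid integer inequality, facet-defining or not. We replace the general rank bound by a single induction that uses only the definition of the closure. Our contribution is this proof. The conclusions already follow from [2] and [5], and both papers contain further results that we do not recover, such as the bound in [2] for arbitrary tree width.

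Several ingredients have a history. The subdivision of $K_4$ through which the tree width hypothesis enters appears in both [2] and [5]. The first case in the proof of Lemma 1 is the device used in [5] to derive edge, cube and propeller inequalities. The second case is a pointwise form of the inductive step in [2, Theorem 1]. A precursor is the result of Balas and Ng [1] that valid set covering inequalities with coefficients 0, 1, 2 are obtained in one round. Finally, rounding at two symmetric thresholds is a folklore way to prove the half-integrality of the fractional vertex cover polytope, for which see Nemhauser and Trotter [9]. Here we apply it to the coefficients of an inequality.

Section 2 records some immediate properties of the closure. Section 3 bounds the rank of a single inequality, and Section 4 proves the theorem.

## 2 Preliminaries

### 2.1 Rounding and complementing

The sets $P^{(k)}$ are compact and convex, and $\operatorname{conv}(S)\subseteq P^{(k)}\subseteq P^{(k-1)}$. The last inclusion holds even for irrational $P$, because a point outside a compact convex set can be strictly separated from it by a hyperplane with an integer normal vector. Since minima over compact sets are attained, the definition gives the following rule for $a\in\mathbb Z^n$ and $b\in\mathbb Z$:

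$$\text{if } ax>b-1 \text{ for all } x\in P^{(k-1)}, \text{ then } ax\ge b \text{ is valid for } P^{(k)}. \tag{1}$$

To *complement* the variable $x_j$ is to replace it by $1-x_j$. This affine map preserves $\mathbb Z^n$ and $H_n$. Hence it commutes with the closure, permutes the faces of $H_n$, and carries $G(\bar S)$ to an isomorphic graph.

### 2.2 Tree width and notation

The only property of tree width that we need is that a graph of tree width at most 2 contains no subdivision of $K_4$; see [7, Chapter 12].

The unit vectors are $e^1,\dots,e^n$, and $\mathbb Z_+$ is the set of nonnegative integers. For a statement $A$, the symbol $[A]$ equals 1 if $A$ is true and 0 otherwise.

## 3 Some inequalities with small Chvátal rank

The following lemma makes no assumption on $G(\bar S)$.

**Lemma 1.** *Let $a\in\mathbb Z^n_+$ have exactly $z$ zero entries, and let $b\ge1$ be an integer. If $ax\ge b$ is valid for $S$, then it is valid for $P^{(2b+z-1)}$.*

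*Proof.* We use induction on $k:=2b+z-1$, for all polytopes $P\subseteq H_n$ at once. Fix $y\in P^{(k-1)}$. By (1), it is enough to show that $ay>b-1$.

Suppose first that $a_j=0$ for some $j$. The inequalities

$$ax+x_j\ge b \qquad\text{and}\qquad ax+(1-x_j)\ge b$$

are valid for $S$. Both have the form required by the lemma, the second after complementing $x_j$, and both have $z-1$ zero coefficients. By induction they hold at $y$. Their average gives $ay\ge b-\frac12$.

Suppose now that $z=0$. The origin violates $ax\ge b$, so it is not in $S$ and therefore not in $P$. Thus $y_j>0$ for some $j$. The inequality

$$ax-x_j\ge b-1$$

is valid for $S$. Its coefficients are nonnegative, and at most one of them is zero. If $b=1$, which is the base case $k=1$, it holds at $y$ because $y\ge0$. If $b\ge2$, it holds at $y$ by induction, because $2(b-1)+1-1=k-1$. Hence $ay\ge b-1+y_j>b-1$. $\square$

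## 4 Infeasible sets of tree width 2

**Theorem 2** (Cornuéjols and Lee [5])**.** *Every polytope $P\subseteq[0,1]^n$ for which $G(\bar S)$ has tree width at most 2 satisfies $P^{(4)}=\operatorname{conv}(S)$.*

The next lemma will reduce the theorem to inequalities with right-hand side 2.

**Lemma 3.** *Let $c\in\mathbb Z^n_+$ and let $d\ge1$ be an integer. Assume that*

$$\text{any three distinct indices include two, } i\ne j, \text{ with } c_i+c_j\ge d. \tag{2}$$

*For $t=1,\dots,d$, define $a^t\in\{0,1,2\}^n$ by*

$$a^t_i:=[c_i\ge t]+[c_i\ge d+1-t].$$

*Then:*

*(i) $a^1+\dots+a^d\le 2c$.*

*(ii) If $c_i+c_j\ge d$, then $a^t_i+a^t_j\ge2$ for all $t$.*

*(iii) If $s\in\{0,1\}^n$ and $cs\ge d$, then $a^ts\ge2$ for all $t$.*

*Proof.* (i) Each of the two terms defining $a^t_i$ equals 1 for exactly $\min\{c_i,d\}$ values of $t$.

(ii) We have $c_i\ge t$ or $c_j\ge d+1-t$, since otherwise $c_i+c_j\le(t-1)+(d-t)<d$. Likewise, $c_j\ge t$ or $c_i\ge d+1-t$. So at least two of the four terms of $a^t_i+a^t_j$ equal 1.

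(iii) The support of $s$ is nonempty. If it is a single index $i$, then $c_i\ge d$ and $a^t_i=2$. Otherwise it contains indices $i\ne j$ with $c_i+c_j\ge d$. This follows from $cs\ge d$ if the support has size two, and from (2) if it is larger. Now apply (ii). $\square$

*Proof of Theorem 2.* The set $\operatorname{conv}(S)$, empty or not, is defined by inequalities with integer data. So let $cx\ge d$ be valid for $S$, with $c\in\mathbb Z^n$ and $d\in\mathbb Z$. We must show that it is valid for $P^{(4)}$. After complementing variables, $c\ge0$. We may assume $d\ge1$, since otherwise the inequality holds on all of $H_n$.

Suppose that (2) fails for three indices $i,j,\ell$. Then the seven vectors

$$0,\quad e^i,\quad e^j,\quad e^\ell,\quad e^i+e^j,\quad e^i+e^\ell,\quad e^j+e^\ell$$

violate $cx\ge d$, so they lie in $\bar S$. They form a subdivision of $K_4$ with branch vertices $0,e^i,e^j,e^\ell$, a contradiction. Thus Lemma 3 applies, and by (iii) each inequality $a^tx\ge2$ is valid for $S$.

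If $a^t$ has at most one zero entry, then $a^tx\ge2$ is valid for $P^{(4)}$ by Lemma 1 with $b=2$ and $z\le1$.

Otherwise $a^t_i=a^t_j=0$ for some $i\ne j$. For any other index $\ell$, applying (2) and (ii) to $i,j,\ell$ gives $a^t_\ell=2$. Hence $\frac12a^t$ is a 0,1 vector with exactly two zeros. By Lemma 1 with $b=1$ and $z=2$, the inequality $\frac12a^tx\ge1$ is valid for $P^{(3)}$, and so for $P^{(4)}$.

Therefore, by (i), every $x\in P^{(4)}$ satisfies

$$2cx\ \ge\ \sum_{t=1}^d a^tx\ \ge\ 2d. \qquad\square$$

The hypothesis was used only to exclude seven infeasible vertices in a 3-dimensional face. So the conclusion holds whenever every 3-dimensional face of $H_n$ contains at least two points of $S$, as can also be read off from [2]. The same argument gives a second result of [5].

**Corollary 4.** *Every polytope $P\subseteq[0,1]^n$ for which $G(\bar S)$ has no 4-cycle satisfies $P^{(3)}=\operatorname{conv}(S)$.*

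*Proof.* As above, let $cx\ge d$ be valid for $S$, with $c\in\mathbb Z^n_+$ and $d\ge1$ an integer. For all $i\ne j$ we have $c_i+c_j\ge d$, since otherwise $0,e^i,e^i+e^j,e^j$ is a 4-cycle of $G(\bar S)$. So Lemma 3 applies, each $a^tx\ge2$ is valid for $S$, and $a^t_i+a^t_j\ge2$ for all $i\ne j$. Thus either $a^t$ has no zero entry, or $\frac12a^t$ is a 0,1 vector with exactly one zero. Lemma 1, with $(b,z)=(2,0)$ or $(1,1)$ respectively, shows that $a^tx\ge2$ is valid for $P^{(3)}$. Summing over $t$ and using (i) gives $cx\ge d$ on $P^{(3)}$. $\square$

**Example 1.** For $x_1+2x_2+3x_3+4x_4\ge5$, Lemma 3 produces

$$a^1=a^5=(1,1,1,1),\qquad a^2=a^4=(0,1,1,2),\qquad a^3=(0,0,2,2).$$

The five inequalities $a^tx\ge2$ add up to exactly twice the original one.

**Example 2.** The constant 4 is known to be best possible [2, 5], and we recall why. Let $S=\{x\in\{0,1\}^4: x_1+x_2+x_3\ge2\}$ and

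$$P=\{x\in H_4:\ \|x-v\|_1\ge\tfrac12 \text{ for all } v\in\bar S\}.$$

The graph $G(\bar S)$ consists of three 4-cycles with a common edge, so it has tree width 2. Chvátal, Cook and Hartmann [4, Lemma 7.2] showed that the center of $H_n$ lies in the $(n-1)$st closure of the polytope $\{x\in H_n:\|x-v\|_1\ge\frac12 \text{ for all } v\in\{0,1\}^n\}$. For $n=4$ that polytope is contained in $P$. Hence $P^{(3)}$ contains $(\frac12,\frac12,\frac12,\frac12)$, which violates $x_1+x_2+x_3\ge2$.
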